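# Which perturbations preserve the convergence rate of the Heavy Ball ODE?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Aujol, Dossal and Rondepierre proved that on $\mu$-quasi-strongly convex functions with a unique minimizer, the Heavy Ball ODE with friction $\alpha$ has an optimal decay rate $e^{-\lambda t}$, which is preserved by any source term $g$ with $e^{\lambda t}g\in L^1$. We find all the source terms that preserve this rate with a constant that is uniform over this class of functions, in all dimensions. The condition bears on $e^{\lambda t/2}g$ and changes at the optimal friction $3\sqrt{\mu/2}$. The exact space is $L^1+H^1$ below this friction, $L^1$ at it, and a third explicit space above it. Necessity is proved with $C^2$ functions, not required to be convex, that have three more variables than $g$ has components. Convexity changes the answer: we give sources whose $L^1$ norms on unit intervals grow arbitrarily fast and which preserve the rate uniformly over all $C^1$ $\mu$-strongly convex functions. Among conditions that only bound $\|g(t)\|$, however, $e^{\lambda t/2}g\in L^1$ remains optimal for $C^1$ strongly convex functions on the plane, even if the constant may depend on the function.

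**Key-words** Heavy Ball method, perturbations, quasi-strong convexity, lower bounds, Lyapunov function.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R$ be a $C^1$ function with a unique minimizer $x^*$, and let $F^*=F(x^*)$. We consider Polyak's Heavy Ball system [9] with friction $\alpha>0$ and a source term $g$, which models an external force or an error on the gradient:

$$\ddot x(t)+\alpha\dot x(t)+\nabla F(x(t))=g(t),\qquad t\geqslant0. \tag{1}$$

Assume that $F$ is $\mu$-quasi-strongly convex (see Definition 1). Set $\alpha_c=3\sqrt{\mu/2}$ and

$$\lambda=\frac{2\alpha}{3}\ \text{ if }\alpha\leqslant\alpha_c,\qquad \lambda=\alpha-\sqrt{\alpha^2-4\mu}\ \text{ if }\alpha\geqslant\alpha_c. \tag{2}$$

For $g=0$, Aujol, Dossal and Rondepierre [3, Theorem 1] proved that

$$F(x(t))-F^*=\mathcal O(e^{-\lambda t}). \tag{3}$$

They also showed that the exponent is optimal; see [7] for a recent study of the exact exponents of the unforced flow on strongly convex functions. The exponent is largest at $\alpha=\alpha_c$.

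Their stability result [3, Theorem 3] comes with no matching lower bound. It states that (3) still holds if

$$\int_0^{+\infty}e^{\lambda t}\|g(t)\|\,dt<+\infty, \tag{4}$$

with a constant that depends on $\alpha,\mu,g$ and the initial energy, but not otherwise on $F$. This raises three questions:

1. How far can the weight in (4) be lowered?
2. Can regularity or cancellation in $g$ make up for a lack of integrability?
3. Strongly convex and quasi-strongly convex functions share the exponent $\lambda$. Do they tolerate the same perturbations?

Sufficient conditions have been studied at length for inertial systems; see [5] for convergence and [1, 2, 11] for rates. Attouch et al. [1] keep the rate $t^{-2}$ of Nesterov's ODE when $tg\in L^1$. Schmidt, Le Roux and Bach [10] keep the linear rate $q^k$ of an accelerated scheme when the gradient errors are summable against $q^{-k/2}$. The argument behind these results replaces $e^{\lambda t}$ by $e^{\lambda t/2}$ in (4), and we claim no novelty for that step. We are not aware of an earlier condition on a given source that is both necessary and sufficient for (3).

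Our main result, Theorem 1, is such a condition. It describes the sources for which (3) holds uniformly over the $\mu$-quasi-strongly convex functions with a unique minimizer, in all dimensions:

| Friction | Condition of [3] | Exact condition on $G=e^{\lambda t/2}g$ |
|---|---|---|
| $\alpha<\alpha_c$ | $e^{\lambda t/2}G\in L^1$ | $G\in L^1+H^1$ |
| $\alpha=\alpha_c$ | $e^{\lambda t/2}G\in L^1$ | $G\in L^1$ |
| $\alpha>\alpha_c$ | $e^{\lambda t/2}G\in L^1$ | $G-\dot B\in L^1$ for some $B$ with $\sum_k\lVert B\rVert^2_{W^{1,1}(k,k+1)}<+\infty$ |

Regularity thus helps below the optimal friction, cancellation helps above it, and neither helps at it. The sufficiency proof uses the Lyapunov energy of [3]. Most of the work lies in the necessity, where the source is imposed and the function has to be designed to draw energy from it.

We then turn to $C^1$ strongly convex functions. Theorem 2 shows that, among conditions on the size of $g$ alone, $e^{\lambda t/2}g\in L^1$ cannot be weakened, even for a single function on $\mathbb R^2$. Theorem 3 answers the third question in the negative: some very large sources are harmless uniformly over all $C^1$ $\mu$-strongly convex functions.

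Prescribing a trajectory and then fitting a function to it is the principle of interpolation in performance estimation [13]. Rotating planar trajectories serve as worst cases for momentum methods in [4, 8]. We borrow both ideas, but the proofs below do not rely on these works.

Section 2 introduces the notation and two basic estimates. Sections 3 and 4 state the results for quasi-strongly convex and strongly convex functions respectively. The three theorems are proved in Section 5.

## 2 Preliminaries: rescaling and spaces of perturbations

**Definition 1** (Quasi-strong convexity [6]). *We denote by $q\mathcal S_\mu(\mathbb R^n)$ the set of $C^1$ functions $F$ that have a unique minimizer $x^*$ and satisfy*

$$\forall x\in\mathbb R^n,\quad \langle\nabla F(x),x-x^*\rangle\geqslant F(x)-F^*+\frac\mu2\|x-x^*\|^2.$$

This class contains the $C^1$ $\mu$-strongly convex functions. We always normalize $x^*=0$ and $F^*=0$, and write $F=\frac\mu2\|\cdot\|^2+h$. The definition then reads $\langle\nabla h(x),x\rangle\geqslant h(x)$. So $s\mapsto h(sx)/s$ is nondecreasing on $(0,+\infty)$. It tends to $0$ at $0$, hence $h\geqslant0$.

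Sources are locally integrable functions with values in $\mathbb R^d$, and $\mathbb R^d$ is identified with $\mathbb R^d\times\{0\}\subset\mathbb R^n$ for $n\geqslant d$. A solution of (1) has a locally absolutely continuous derivative and satisfies (1) almost everywhere. Its initial energy is

$$M_0=F(x(0))-F^*+\tfrac12\|\dot x(0)\|^2.$$

The letters $c,C$ denote positive constants that depend only on $\alpha$ and $\mu$.

### 2.1 The rescaled equation

Let

$$\nu=\frac\lambda2,\qquad a=\mu-\alpha\nu+\nu^2,\qquad b=\alpha-3\nu,\qquad\beta=\nu+b.$$

By (2), we have $a>0=b$ if $\alpha<\alpha_c$, $a=b=0$ if $\alpha=\alpha_c$, and $a=0<b$ if $\alpha>\alpha_c$. Given a solution $x$, set

$$X=e^{\nu t}x,\quad G=e^{\nu t}g,\quad\Pi=e^{\nu t}\nabla h(x),\quad H=e^{2\nu t}h(x),\quad D=\langle\Pi,X\rangle-H.$$

Then $H\geqslant0$, $D\geqslant0$ and $e^{\lambda t}F(x)=H+\frac\mu2\|X\|^2$. Equation (1) becomes

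$$\ddot X+\beta\dot X+aX+\Pi=G. \tag{5}$$

Note that $\dot H=\nu H-\nu D+\langle\Pi,\dot X\rangle$. Taking the scalar product of (5) with $\dot X$ and with $X$ gives

$$\frac{d}{dt}\Big(H+\frac12\|\dot X\|^2+\frac a2\|X\|^2\Big)=\langle G,\dot X\rangle+\nu H-\nu D-\beta\|\dot X\|^2, \tag{6}$$

$$\frac{d}{dt}\Big(\langle X,\dot X\rangle+\frac\beta2\|X\|^2\Big)=\langle G,X\rangle+\|\dot X\|^2-a\|X\|^2-H-D. \tag{7}$$

**Lemma 1.** *Let $F\in q\mathcal S_\mu(\mathbb R^n)$, let $x$ solve (1), and for $T>0$ define $m_T\geqslant0$ by*

$$m_T^2=\sup_{[0,T]}\big(H+\|X\|^2+\|\dot X\|^2\big)+\int_0^T\big(a\|X\|^2+b\|\dot X\|^2+D\big).$$

*Then*

$$m_T^2\leqslant C\Big(M_0+\sup_{0\leqslant t\leqslant T}\int_0^t\langle G,\dot X+\nu X\rangle\Big).$$

*Proof.* Let $E=H+\frac12\|\dot X+\nu X\|^2+\frac{a+\nu b}2\|X\|^2$. This is the energy of [3] multiplied by $e^{\lambda t}$. Adding $\nu$ times (7) to (6), we get

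$$\dot E=\langle G,\dot X+\nu X\rangle-\nu a\|X\|^2-b\|\dot X\|^2-2\nu D.$$

Moreover $E(0)+\|X(0)\|^2\leqslant CM_0$. Integrating bounds $H$, $\|\dot X+\nu X\|^2$ and the integral term of $m_T^2$. Finally,

$$\|X(t)\|\leqslant\|X(0)\|+\nu^{-1}\sup_{[0,t]}\|\dot X+\nu X\|,$$

which bounds $X$ and then $\dot X$. □

### 2.2 The spaces $\mathcal A_\alpha$

Let $I_k=[k,k+1]$. The letter $J$ denotes an interval of positive length with endpoints in $\mathbb N\cup\{+\infty\}$. Besides the norms $\|\cdot\|_p$ of $L^p(J)$, we use

$$\|u\|_{2,p}=\Big(\sum_{I_k\subset J}\|u\|_{L^p(I_k)}^2\Big)^{1/2},\qquad p\in\{1,\infty\}.$$

**Definition 2.** *For $G\in L^1_{\rm loc}(J;\mathbb R^d)$, let*

$$\|G\|_J=\begin{cases}\inf\{\|A\|_1+\|B\|_2+\|\dot B\|_2:\ G=A+B\}&\text{if }\alpha<\alpha_c,\\ \|G\|_1&\text{if }\alpha=\alpha_c,\\ \inf\{\|A\|_1+\|B\|_{2,1}+\|\dot B\|_{2,1}:\ G=A+\dot B\}&\text{if }\alpha>\alpha_c,\end{cases}$$

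*where $B$ is locally absolutely continuous. The space $\mathcal A_\alpha$ consists of the functions $G$ with $\|G\|_{[0,+\infty)}<+\infty$.*

The quantity $\|G\|_J$ increases with $J$, and

$$\|G\|_{2,1}\leqslant\|G\|_J,\qquad\|B\|_\infty\leqslant\|B\|_{2,\infty}\leqslant\|B\|_{2,1}+\|\dot B\|_{2,1}\leqslant\|B\|_2+\|\dot B\|_2. \tag{8}$$

For a Lipschitz path $Z$ on a bounded interval $J$, we set

$$[Z]_J=\|Z\|_\infty+\|\dot Z\|_\infty+a\|Z\|_2+b\|\dot Z\|_{2,\infty}.$$

**Lemma 2.** *For all $s,t\in J$,*

$$\Big|\int_s^t\langle G,Z\rangle\Big|+\Big|\int_s^t\langle G,\dot Z\rangle\Big|\leqslant C\|G\|_J[Z]_J.$$

*The same bound holds for $\int_J\|G\|\|Z\|$ if $\alpha\leqslant\alpha_c$, and for $\int_J\|G\|\|\dot Z\|$ if $\alpha>\alpha_c$.*

*Proof.* The $L^1$ part of $G$ is paired with the sup norms of $Z$ and $\dot Z$.

If $\alpha<\alpha_c$, then $\int\|B\|\|Z\|\leqslant\|B\|_2\|Z\|_2$. Integration by parts bounds $|\int_s^t\langle B,\dot Z\rangle|$ by $2\|B\|_\infty\|Z\|_\infty+\|\dot B\|_2\|Z\|_2$.

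If $\alpha>\alpha_c$, then $\int\|\dot B\|\|\dot Z\|\leqslant\|\dot B\|_{2,1}\|\dot Z\|_{2,\infty}$. Integration by parts bounds $|\int_s^t\langle\dot B,Z\rangle|$ by $2\|B\|_\infty\|Z\|_\infty+\|B\|_{2,1}\|\dot Z\|_{2,\infty}$.

In both cases we conclude with (8). □

## 3 The quasi-strongly convex case

### 3.1 A necessary and sufficient condition

**Theorem 1.** *Let $\alpha,\mu>0$, let $g\in L^1_{\rm loc}([0,+\infty);\mathbb R^d)$ and let $G=e^{\lambda t/2}g$. The following assertions are equivalent.*

*(i) $G\in\mathcal A_\alpha$.*

*(ii) There is a constant $C_g$ such that, for every $n\geqslant d$, every $F\in q\mathcal S_\mu(\mathbb R^n)$ and every solution of (1),*

$$\forall t\geqslant0,\quad F(x(t))-F^*\leqslant C_g(1+M_0)e^{-\lambda t}.$$

*(iii) There are $M>0$ and $C_g$ such that, for every $F\in q\mathcal S_\mu(\mathbb R^{d+3})$ of class $C^2$ with bounded Hessian and every solution of (1) with $M_0\leqslant M$,*

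$$\forall t\geqslant0,\quad F(x(t))-F^*\leqslant C_ge^{-\lambda t}.$$

*When they hold, the bound in (ii) can be taken to be*

$$F(x(t))-F^*\leqslant C\big(M_0+\|G\|_{[0,+\infty)}^2\big)e^{-\lambda t}. \tag{9}$$

As in [3, Theorem 3], the constants are not allowed to depend on $F$. When $G\notin\mathcal A_\alpha$, we obtain a sequence of functions that defeats every constant, with no uniform bound on their Hessians. The theorem does not assert that one fixed function violates (3). Nor does it address the faster rate obtained in [3] for a prescribed Lipschitz constant of the gradient.

### 3.2 Examples

**Corollary 1.** *Let $g(t)=e^{-\lambda t/2}(1+t)^{-p}\chi(t)$, with $d=1$. The assertions of Theorem 1 hold exactly for the following values of $p$.*

| $\chi(t)$ | $\alpha<\alpha_c$ | $\alpha=\alpha_c$ | $\alpha>\alpha_c$ |
|---|---|---|---|
| $1$ | $p>1/2$ | $p>1$ | $p>1$ |
| $\sin t$ | $p>1/2$ | $p>1$ | $p>1/2$ |
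| $\sin(t^2)$ | $p>1$ | $p>1$ | $p>1/2$ |

*Proof.* In each row, $G\in L^1$ if and only if $p>1$, and (8) shows that $p>1/2$ is necessary. Let $1/2<p\leqslant1$.

Suppose $\alpha<\alpha_c$. In the first two rows $G\in H^1$. In the third, take $Z(t)=-\cos(t^2)/(2t)$. Then $[Z]_{[1,T]}$ stays bounded while $\int_1^TG\dot Z\to+\infty$, so $G\notin\mathcal A_\alpha$ by Lemma 2.

Suppose $\alpha>\alpha_c$. Elements of $\mathcal A_\alpha$ have bounded primitives, which excludes the first row. In the other two rows, take $A=0$ and $B(t)=-\int_t^{+\infty}G=\mathcal O(t^{-p})$. □

In particular, the spaces obtained below and above $\alpha_c$ both contain $L^1$ strictly, and neither contains the other.

## 4 The strongly convex case

### 4.1 Optimality of the integrability condition

When only a bound on $\|g(t)\|$ is known, the threshold has the same form for every friction, and a single strongly convex function shows that it is sharp.

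**Theorem 2.** *Let $\alpha,\mu>0$ and let $\varphi\geqslant0$ be locally integrable, with $\int_0^{+\infty}e^{\lambda t/2}\varphi(t)\,dt=+\infty$. Then there exist a $C^1$ $\mu$-strongly convex function $F$ on $\mathbb R^2$, a source $g$ with $\|g\|\leqslant\varphi$, and a solution of (1) such that*

$$\limsup_{t\to+\infty}e^{\lambda t}\big(F(x(t))-F^*\big)=+\infty.$$

If the integral is finite, Theorem 1 gives (3) for every source with $\|g\|\leqslant\varphi$.

### 4.2 Large perturbations that convex functions tolerate

**Theorem 3.** *Let $\alpha,\mu>0$, let $\omega_j=2^{j^2}$ and let $(n_k)_{k\geqslant0}$ be any sequence of positive integers. Define a continuous source, with $d=1$, by*

$$g(t)=2^{-k}e^{-\lambda t/2}\sum_{j=1}^{n_k}\sin(2\pi\omega_jt)\qquad\text{for }t\in I_k. \tag{10}$$

*For every $n\geqslant1$, every $C^1$ $\mu$-strongly convex function $F$ on $\mathbb R^n$ and every solution of (1),*

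$$\forall t\geqslant0,\quad F(x(t))-F^*\leqslant C(1+M_0)e^{-\lambda t},$$

*where $C$ depends only on $\alpha$ and $\mu$. On the other hand,*

$$\int_{I_k}e^{\lambda t/2}|g(t)|\,dt\geqslant2^{-k}\sqrt{n_k/6}.$$

The integrals $\int_{I_k}|g|$ can therefore grow as fast as we like. For $n_k\geqslant4^k$, (8) shows that $e^{\lambda t/2}g\notin\mathcal A_\alpha$, so no uniform bound holds on quasi-strongly convex functions.

Fast oscillation alone does not explain Theorem 3, since the curvature of $F$ is unrestricted and any single high frequency resonates with some quadratic. The proof shows that convexity forces well separated frequencies of the velocity to point in almost orthogonal directions. A source acting along one direction cannot feed all of them efficiently.

## 5 Proofs

We fix a function $\psi\in C_c^\infty((0,1))$ with $\psi\geqslant0$ and $\int\psi=1$.

### 5.1 Proof of Theorem 1: sufficiency

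Let $N=\|G\|_{[0,+\infty)}<+\infty$ and $J=[0,T]$, with $T$ a positive integer. We claim that

$$[X]_J\leqslant C(m_T+N). \tag{11}$$

This is clear if $b=0$. If $b>0$, then $a=0$, and we let $W=H+\frac12\|\dot X\|^2$. Integrating (6) gives

$$\int_JH\leqslant C\Big(m_T^2+\int_J\|G\|\|\dot X\|\Big).$$

By (6) again, $\int_J(W+|\dot W|)$ obeys the same bound. Since $\sup_{I_k}W\leqslant\int_{I_k}(W+|\dot W|)$, we obtain from (8)

$$\|\dot X\|_{2,\infty}^2\leqslant C\big(m_T^2+N\|\dot X\|_{2,\infty}\big).$$

This proves (11).

Lemmas 1 and 2 now give $m_T^2\leqslant C(M_0+Nm_T+N^2)$, hence $m_T^2\leqslant C(M_0+N^2)$. As $T$ is arbitrary, (9) follows. Thus (i) implies (ii), and (ii) clearly implies (iii).

### 5.2 Proof of Theorem 1: necessity

Assume that (iii) holds and that $G\notin\mathcal A_\alpha$. We extend $G$ by $0$ to negative times.

Apply (iii) to $F=\frac\mu2\|\cdot\|^2$ with zero initial data. The corresponding $X$ is bounded and $G=\ddot X+\beta\dot X+aX$. Integrating by parts, we get

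$$K:=\sup_{k\in\mathbb N}\Big\|\int\psi(t-k)G(t)\,dt\Big\|<+\infty. \tag{12}$$

**Sketch of proof.** The contradiction is reached in four steps.

1. By duality, we find small test paths, at arbitrarily late times, on which the source does a fixed amount of work.
2. We chain these paths and solve scalar versions of (6) and (7) with $D=0$, so that the work accumulates.
3. We add two coordinates to turn this scalar solution into a curve.
4. We add one more coordinate and build a function for which a nearby curve solves (1).

#### Step 1. Test paths

For a compactly supported Lipschitz path $\zeta$ in $\mathbb R^d$, define

$$\mathcal G(\zeta)=\int\Big(\langle G,\zeta\rangle+\min_{1/\beta\leqslant\sigma\leqslant1/\nu}\sigma\langle G,\dot\zeta\rangle\Big)dt.$$

**Lemma 3.** *For every $t_0\in\mathbb N$, $\|G\|_{[t_0,t_1]}\to+\infty$ as $t_1\to+\infty$.*

*Proof.* The case $\alpha=\alpha_c$ is clear. Otherwise, suppose that $G$ has decompositions of bounded cost on all the intervals $[t_0,t_1]$.

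If $\alpha<\alpha_c$, a subsequence of the functions $B$ converges, locally uniformly and weakly in $H^1_{\rm loc}$, to some $B\in H^1(t_0,+\infty)$. By Fatou's lemma, $G-B\in L^1(t_0,+\infty)$.

If $\alpha>\alpha_c$, then $\|G\|_{2,1}<+\infty$ by (8). Along a subsequence, each value $B(k)$ converges to some $\bar B_k$. By (8) and Fatou's lemma, $(\bar B_k)$ is square summable and the sequence $\bar A_k=\int_{I_k}G-\bar B_{k+1}+\bar B_k$ is absolutely summable. Set $A=\bar A_k$ on $I_k$ and $B(t)=\bar B_{t_0}+\int_{t_0}^t(G-A)$. Then $B(k)=\bar B_k$, and $G=A+\dot B$ is a decomposition of finite cost on $[t_0,+\infty)$.

In both cases, extending $B$ by a constant to $[0,t_0]$ shows that $G\in\mathcal A_\alpha$, a contradiction. □

**Lemma 4.** *For every $t_0\in\mathbb N$, there exist $J=[t_0,t_1]$ and $\zeta\in C_c^\infty((t_0,t_1);\mathbb R^d)$ such that*

$$[\zeta]_J\leqslant1,\qquad\|G\|_J[\zeta]_J\leqslant C,\qquad\mathcal G(\zeta)\geqslant1. \tag{13}$$

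*Proof.* Let $J=[t_0,t_1]$ and $N\geqslant\max(K,2)$. Let $\mathcal C\subset L^1(J;\mathbb R^d)^2$ be the set of pairs

$$\big(G-\dot u-A_0-aB_0,\ \ \sigma G-u-A_1-bB_1\big),$$

where $u\in W^{1,1}(J;\mathbb R^d)$, the function $\sigma:J\to[1/\beta,1/\nu]$ is measurable, and

$$\|A_0\|_1<N,\qquad\|A_1\|_1<N,\qquad\|B_0\|_2\leqslant N,\qquad\|B_1\|_{2,1}\leqslant N.$$

This set is convex and open. We first show that, for some $C_0$ depending only on $\alpha$ and $\mu$,

$$0\in\mathcal C\ \Longrightarrow\ \|G\|_J\leqslant C_0N. \tag{14}$$

If $0\in\mathcal C$, then $\dot u-u/\sigma=f_1+f_2$, where $f_1=A_1/\sigma-A_0$ and $f_2=bB_1/\sigma-aB_0$. On $[t_1-1,t_1]$ this gives

$$\Big\|u(t)-e^{-\int_t^{t_1}1/\sigma}\,u(t_1)\Big\|\leqslant CN.$$

Since $G=(u+A_1+bB_1)/\sigma$, the vector $\int\psi(t-t_1+1)G(t)\,dt$ is within $CN$ of $\gamma u(t_1)$, for some scalar $\gamma\geqslant\nu e^{-\beta}$. By (12), $\|u(t_1)\|\leqslant CN$.

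Write $u=u_1+u_2$, where $\dot u_i-u_i/\sigma=f_i$, $u_1(t_1)=u(t_1)$ and $u_2(t_1)=0$. As $1/\sigma\geqslant\nu$,

$$\|u_i(t)\|\leqslant e^{-\nu(t_1-t)}\|u_i(t_1)\|+\int_t^{t_1}e^{-\nu(s-t)}\|f_i(s)\|\,ds.$$

Young's inequality gives $\|u_1\|_1+\|\dot u_1\|_1\leqslant CN$. In its continuous or discrete form, it also gives the bounds on $u_2$ below.

- If $\alpha<\alpha_c$, then $\|u_2\|_2+\|\dot u_2\|_2\leqslant CN$ and $G=\nu(u_1+A_1)+\nu u_2$.
- If $\alpha=\alpha_c$, then $u_2=0$ and $G=\nu(u_1+A_1)$.
- If $\alpha>\alpha_c$, then $\|u_2\|_{2,1}+\|\dot u_2\|_{2,1}\leqslant CN$ and $G=(\dot u_1+A_0)+\dot u_2$.

This proves (14).

By Lemma 3, we can choose $t_1$ so that $N:=\|G\|_J/(2C_0)\geqslant\max(K,2)$. Then $0\notin\mathcal C$. By the Hahn–Banach theorem, some nonzero pair $(\zeta,\zeta_1)\in L^\infty(J;\mathbb R^d)^2$ defines a linear form that is nonnegative on $\mathcal C$.

Since $u$ ranges over a vector space, $\int_J(\langle\dot u,\zeta\rangle+\langle u,\zeta_1\rangle)=0$ for all $u\in W^{1,1}$. Hence $\zeta$ is Lipschitz, $\dot\zeta=\zeta_1$, and $\zeta$ vanishes at both ends of $J$. Taking the infimum over $\sigma$, $A_i$ and $B_i$ yields

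$$\mathcal G(\zeta)\geqslant N[\zeta]_J>0.$$

It remains to smooth $\zeta$. Extend it by zero, compress it slightly towards the midpoint of $J$, and mollify. This gives smooth paths $\zeta_i$ supported in $(t_0,t_1)$ such that $\zeta_i\to\zeta$ uniformly and, along a subsequence, $\dot\zeta_i\to\dot\zeta$ boundedly almost everywhere. Therefore $\mathcal G(\zeta_i)\to\mathcal G(\zeta)$. Moreover $\limsup[\zeta_i]_J\leqslant\sqrt3\,[\zeta]_J$, where the factor $\sqrt3$ accounts for the two neighbors of each $I_k$.

For large $i$ we thus have $\mathcal G(\zeta_i)\geqslant\frac N2[\zeta_i]_J>0$. Normalizing so that $[\zeta_i]_J=2/N$ gives (13). □

#### Step 2. Accumulating the work

Let $R$ be a positive integer. Lemma 4 provides consecutive intervals $J_1,\dots,J_R$, with union $[0,T]$, and paths $\zeta_1,\dots,\zeta_R$ satisfying (13). For $\delta\in(0,\frac12)$, set

$$Z=\delta\sum_{i=1}^R\zeta_i,\qquad U=\langle G,Z\rangle,\qquad V=\langle G,\dot Z\rangle=V_+-V_-.$$

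Let $j(t)$ be the number of intervals $J_i$ contained in $(-\infty,t]$. We apply (13) to these intervals and Lemma 2 to the next one, if any. This gives

$$\forall t\in\mathbb R,\quad\int_{-\infty}^t\Big(U+\frac{V_+}\beta-\frac{V_-}\nu\Big)\geqslant j(t)\delta-C\delta. \tag{15}$$

In the next lemma, $P$ and $S$ play the roles of $\|X\|^2$ and $\|\dot X\|^2$.

**Lemma 5.** *For some $\delta$ depending only on $\alpha$ and $\mu$, there exist real functions $H,S,P$ on $\mathbb R$, with $H$, $S$ and $\dot P$ locally absolutely continuous, such that almost everywhere*

$$\dot H+\tfrac12\dot S+\tfrac a2\dot P=V+\nu H-\beta S, \tag{16}$$

$$\tfrac12\ddot P+\tfrac\beta2\dot P+aP=U+S-H, \tag{17}$$

*and everywhere*

$$H>0,\qquad P>\|Z\|^2,\qquad S>\|\dot Z\|^2+\dot r^2,\quad\text{where }r=\sqrt{P-\|Z\|^2}. \tag{18}$$

*Moreover $H(0)+S(0)+P(0)\leqslant C$ and $H(T)+P(T)\geqslant cR$.*

*Proof.* Until $\delta$ is fixed, the constants are independent of $\delta$.

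**Case $\alpha\leqslant\alpha_c$.** Here $\beta=\nu$. We keep $P$ small and store the work in $H$ and $S$. Let $\Lambda=\delta^{-1/4}$ and

$$P_1(t)=2\int_{-\infty}^t(t-s)e^{-\Lambda(t-s)}U(s)\,ds,\qquad\bar U(t)=\int_{\mathbb R}e^{-\Lambda|t-s|/2}|U(s)|\,ds.$$

Then

$$\ddot P_1-2U=-2\Lambda\dot P_1-\Lambda^2P_1,\qquad\Lambda|P_1|+|\dot P_1|\leqslant C\bar U.$$

By Lemma 2 and (13), $\int_{J_i}|U|\leqslant C\delta$ for each $i$. Hence $\bar U\leqslant C\delta$ and

$$\int_{-\infty}^t\bar U\leqslant\frac4\Lambda\int_{-\infty}^t|U|+\frac2\Lambda\bar U(t)\leqslant C(j(t)+1)\delta^{5/4}.$$

Set $f=\sqrt{\bar U}+\|Z\|+\delta e^{-|t|}$. The derivative of $\bar U$ is at most $\Lambda\bar U/2$ in absolute value, so $f$ is $\varepsilon$-Lipschitz with $\varepsilon=C\delta^{1/4}$. Using $a\|\zeta_i\|_2\leqslant1$, we also get

$$0<f\leqslant C\delta^{1/2},\qquad a\int_{-\infty}^tf^2\leqslant C(j(t)+1)\delta^{5/4}. \tag{19}$$

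We smooth $f^2$ in the manner of the regularized distance [12, Chapter VI]. Fix a smooth function $\rho\geqslant0$, supported in $[-\frac12,\frac12]$, with $\rho\geqslant1$ on $[-\frac14,\frac14]$. Let

$$P_2(t)=\varepsilon\int_{\mathbb R}f(s)\,\rho\Big(\frac{\varepsilon(t-s)}{f(s)}\Big)ds.$$

On the support of the integrand, $\frac23f(t)\leqslant f(s)\leqslant2f(t)$ and $\varepsilon|t-s|\leqslant f(t)$. Hence $P_2$ is smooth and $|P_2^{(i)}|\leqslant C\varepsilon^if^{2-i}$ for $i=0,1,2$. Restricting the integral to $\varepsilon|t-s|\leqslant f(t)/5$ gives $P_2\geqslant\frac8{25}f^2$.

Since $|P_1|\leqslant Cf^2$, for a large enough constant $C_1$ the function $P=P_1+C_1P_2$ satisfies

$$2f^2\leqslant P\leqslant Cf^2,\qquad|\dot P|\leqslant C\delta^{1/4}f,\qquad|\ddot P-2U|\leqslant C\delta^{1/2}.$$

Moreover $\ddot P-2U$ is locally absolutely continuous. It follows that $r\geqslant f$ and $\|\dot Z\|^2+\dot r^2\leqslant C\delta^{1/2}$.

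Now let

$$E(t)=1+\int_{-\infty}^t(V+\nu U-\nu aP).$$

We have $E(0)\leqslant1$. By (15) and (19), $E(t)\geqslant\frac12+\frac\nu2j(t)\delta$ for all $t$ when $\delta$ is small. Define $H$ and $S$ by the linear system

$$H+\tfrac12S=E-\tfrac\nu2\dot P-\tfrac{a+\nu^2}2P,\qquad S-H=\tfrac12\ddot P-U+\tfrac\nu2\dot P+aP.$$

The second equation is (17). Differentiating the first and using the second gives (16). Both $H$ and $S$ are within $C\delta^{1/2}$ of $\frac23E$. For small $\delta$, this proves (18) and the bounds at $0$ and $T$.

**Case $\alpha>\alpha_c$.** Here $a=0$ and $\beta>\nu$. We keep $H$ and $S$ small and store the work in $P$. Let

$$w_k=\|\dot Z\|_{L^\infty(I_k)}+\int_{I_k}(|U|+|V|),\qquad q_0(t)=\sum_kw_k^2e^{-\nu|t-k|/2},\qquad q=\delta^{-1/2}q_0.$$

By (8) and (13), $\sum_{I_k\subset J_i}w_k^2\leqslant C\delta^2$ for each $i$. Therefore

$$0<q_0\leqslant C\delta^2,\qquad\int_{-\infty}^tq\leqslant C(j(t)+1)\delta^{3/2},\qquad q(s)\leqslant e^{\nu|t-s|/2}q(t)\ \text{ for all }s,t. \tag{20}$$

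Define

$$S(t)=2\int_{-\infty}^te^{-2\beta(t-s)}(V_++q)(s)\,ds,\qquad H(t)=\int_t^{+\infty}e^{-\nu(s-t)}(V_-+q)(s)\,ds,$$

and define $P$ by $P(-\infty)=1$ and

$$\dot P(t)=2\int_{-\infty}^te^{-\beta(t-s)}(U+S-H)(s)\,ds.$$

Then $H>0$ and (17) holds. Equation (16) is the sum of

$$\tfrac12\dot S+\beta S=V_++q\qquad\text{and}\qquad\dot H-\nu H=-V_--q. \tag{21}$$

The contributions of $U$ and $V$ to $S$, $H$ and $|\dot P|$ are at most $C\sum_kw_ke^{-\nu|t-k|}$, which is at most $C\sqrt{q_0}$ by the Cauchy–Schwarz inequality. By (20), the contributions of $q$ are at most $Cq\leqslant C\sqrt{q_0}$, and $S\geqslant cq$. Thus

$$S+H+|\dot P|+\|\dot Z\|\leqslant C\sqrt{q_0}\leqslant C\delta,\qquad S\geqslant c\,\delta^{-1/2}q_0. \tag{22}$$

Integrating (17) and (21) from $-\infty$ gives

$$\frac\beta2(P-1)=\int_{-\infty}^t\Big(U+\frac{V_+}\beta-\frac{V_-}\nu\Big)-\frac b{\nu\beta}\int_{-\infty}^tq-\frac{\dot P}2-\frac S{2\beta}-\frac H\nu.$$

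For small $\delta$, (15), (20) and (22) imply $P(t)\geqslant\frac12+j(t)\delta/\beta$ and $P(0)\leqslant C$. In particular $r\geqslant\frac12$. By (22), $\|\dot Z\|^2+\dot r^2\leqslant Cq_0<S$ once $\delta$ is small enough. □

#### Step 3. A curve in $\mathbb R^{d+2}$

By (18), we can choose $\vartheta$ with $\dot\vartheta=(S-\|\dot Z\|^2-\dot r^2)^{1/2}/r$. Set

$$X=(Z,\ r\cos\vartheta,\ r\sin\vartheta),\qquad\Pi=G-\ddot X-\beta\dot X-aX.$$

Then $\dot X$ is locally absolutely continuous, $\|X\|^2=P$ and $\|\dot X\|^2=S$. Equations (17) and (16) become, respectively,

$$\langle\Pi,X\rangle=H,\qquad\langle\Pi,\dot X\rangle=\dot H-\nu H.$$

Let $\mathcal L=\partial_t^2+\alpha\partial_t+\mu$, and set $x=e^{-\nu t}X$, $p=e^{-\nu t}\Pi$ and $v=e^{-2\nu t}H$. Then $p\in L^1_{\rm loc}$ and, almost everywhere,

$$\mathcal Lx+p=g,\qquad\langle p,x\rangle=v>0,\qquad\langle p,\dot x\rangle=\dot v. \tag{23}$$

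The last two coordinates of $x$ never vanish together.

#### Step 4. Construction of the function

**Lemma 6.** *There exist functions $F\in q\mathcal S_\mu(\mathbb R^{d+3})$, of class $C^2$ with bounded Hessian, and solutions $y$ of (1), such that $(y,\dot y,F(y))$ is arbitrarily close to $(x,\dot x,v+\frac\mu2\|x\|^2)$, uniformly on $[0,T]$.*

*Proof.* All estimates are on $[-1,T+1]$.

*Smoothing the force.* Let $\rho_\varepsilon$ be a standard mollifier of width $\varepsilon$, and let $\xi$ solve $\mathcal L\xi=p$ on $\mathbb R$. Set

$$p_\varepsilon=p*\rho_\varepsilon,\qquad x_\varepsilon=x+\xi-\xi*\rho_\varepsilon.$$

Then $\mathcal Lx_\varepsilon+p_\varepsilon=g$. Since $\xi$ is $C^1$, we have $x_\varepsilon\to x$ in $C^1$ and $x_\varepsilon-x=\mathcal O(\varepsilon)$. Hence

$$\big|\langle p_\varepsilon,x_\varepsilon\rangle-v*\rho_\varepsilon\big|\leqslant\mathcal O(\varepsilon)\,\big(\|p\|*\rho_\varepsilon\big).$$

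The right side tends to $0$ uniformly, because $p$ is locally integrable. Also $\int_0^t\langle p_\varepsilon,\dot x_\varepsilon\rangle\to v(t)-v(0)$ uniformly.

*Adding a clock.* The last two coordinates $w_\varepsilon$ of $x_\varepsilon$ are smooth, as $g$ has no component there, and $w_\varepsilon\neq0$ for small $\varepsilon$. For $\varepsilon'>0$, let

$$y(t)=\big(x_\varepsilon(t),\ \varepsilon't\|w_\varepsilon(t)\|\big),\qquad\tilde p=g-\mathcal Ly.$$

The function $\tilde p$ is smooth. Fix $0<\eta<\frac14\min v$ and set

$$\tilde v(t)=v(0)-2\eta+\int_0^t\langle\tilde p,\dot y\rangle,\qquad\ell=\langle\tilde p,y\rangle-\tilde v.$$

Take $\varepsilon$, and then $\varepsilon'$, so small that $|\tilde v-v+2\eta|\leqslant\eta/4$ and $|\langle\tilde p,y\rangle-v|\leqslant\eta/4$. Then $\tilde v>\eta$ and $\ell\geqslant3\eta/2$. Moreover $\dot\ell=\langle\dot{\tilde p},y\rangle$, so $\ell$ is $C^2$.

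*Defining the function.* For $z=(z',w,s)\in\mathbb R^d\times\mathbb R^2\times\mathbb R$ with $w\neq0$, let $\tau(z)=s/(\varepsilon'\|w\|)$. This function is constant along rays, and $\tau(y(t))=t$. On the open cone $\Omega=\{w\neq0,\ -1<\tau<T+1\}$, define the $C^2$ function

$$u(z)=\langle\tilde p(\tau(z)),z\rangle-\ell(\tau(z)).$$

Its gradient is $\tilde p(\tau)+\langle\dot{\tilde p}(\tau),z-y(\tau)\rangle\nabla\tau$. Therefore

$$u(y(t))=\tilde v(t),\qquad\nabla u(y(t))=\tilde p(t). \tag{24}$$

Let $\chi\geqslant0$ be smooth outside the origin, constant along rays and equal to $1$ near $y([0,T])$, with support on the unit sphere contained in $\Omega$. Let $\theta$ be a smooth convex function with $\theta(s)=0$ for $s\leqslant-\eta$ and $\theta(s)=s$ for $s\geqslant\eta$. Set

$$h=\chi\,\theta(u)\ \text{ on }\Omega,\qquad h=0\ \text{ elsewhere},\qquad F=\frac\mu2\|\cdot\|^2+h.$$

Since $\ell\geqslant3\eta/2$, the function $h$ vanishes near the origin, so it is $C^2$. On the support of $\chi$ and away from the origin, $\nabla^i\chi=\mathcal O(\|z\|^{-i})$ and $\nabla^iu=\mathcal O(\|z\|^{1-i})$ for $i\leqslant2$. Hence $\nabla^2h$ is bounded.

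Along each ray, $u$ is affine and $\chi$ is constant. So the restriction of $h$ to a ray is convex, nonnegative and zero at the origin. This gives $\langle\nabla h(z),z\rangle\geqslant h(z)\geqslant0$, hence $F\in q\mathcal S_\mu(\mathbb R^{d+3})$ with $x^*=0$ and $F^*=0$.

By (24), $h(y)=\tilde v$ and $\nabla h(y)=\tilde p$ on $[0,T]$. Thus $y$ solves (1) on $[0,T]$. It extends to a global solution because $\nabla F$ is Lipschitz. Finally, $\eta$, $\varepsilon$ and $\varepsilon'$ can be taken arbitrarily small. □

**Conclusion.** By Lemmas 5 and 6, for every $R$ there are a function $F$ as in (iii), a solution $y$ and a time $T$ such that

$$M_0\leqslant C_2,\qquad e^{\lambda T}F(y(T))\geqslant cR-1,$$

where $C_2$ depends only on $\alpha$ and $\mu$. This contradicts (iii) if $M\geqslant C_2$.

The general case follows by scaling. For $s>0$, the map $(F,x,g)\mapsto(s^2F(\cdot/s),sx,sg)$ preserves (1) and the class of functions. So $sg$ satisfies (iii) with $s^2M$ in place of $M$, while $sG\notin\mathcal A_\alpha$. Taking $s$ large ends the proof of Theorem 1. □

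### 5.3 Proof of Theorem 2

If $\alpha\geqslant\alpha_c$, take $F=\frac\mu2\|\cdot\|^2$, $g=(\varphi,0)$ and zero initial data. Since $a=0$, equation (5) gives

$$\dot X_1+\beta X_1=\int_0^te^{\nu s}\varphi(s)\,ds\to+\infty.$$

Hence $X_1\to+\infty$, as required.

Assume now that $\alpha<\alpha_c$, so that $\alpha=3\nu$. We use a $C^1$ radial version of the example $|x|+\frac\mu2x^2$ of [3, Theorem 5].

Multiplying $\varphi$ on each $I_k$ by a constant at most $1$, we may assume that $\int_{I_k}e^{\nu t}\varphi\leqslant1$ while the total integral still diverges. Let $\Phi$ be the piecewise affine function that agrees with $\int_0^te^{\nu s}\varphi(s)\,ds$ at the integers. It is nondecreasing, $1$-Lipschitz and unbounded. Set $\sigma(0)=0$ and

$$\sigma(r)=\frac1{1+\Phi\big(\lambda^{-1}\max(0,-\ln r)\big)},\qquad F(x)=\frac\mu2\|x\|^2+\int_0^{\|x\|}\sigma(r)\,dr.$$

The function $\sigma$ is continuous and nondecreasing, and $\sigma(r)\leqslant C\sigma(r/2)$. Hence $F$ is $C^1$ and $\mu$-strongly convex, and

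$$F(x)\geqslant\frac{\|x\|}2\,\sigma\Big(\frac{\|x\|}2\Big),\qquad\langle\nabla F(x),x\rangle\leqslant CF(x). \tag{25}$$

Let $x^\perp=(-x_2,x_1)$. In $\mathbb R^2\setminus\{0\}$, where $\nabla F$ is locally Lipschitz, solve

$$\ddot x+\alpha\dot x+\nabla F(x)=\varphi(t)\frac{x^\perp}{\|x\|},\qquad x(0)=(1,0),\quad\dot x(0)=(0,1).$$

The energy $W=F(x)+\frac12\|\dot x\|^2$ and the rescaled angular momentum $\omega=e^{\alpha t}\det(x,\dot x)$ satisfy

$$\frac d{dt}\sqrt{2W}\leqslant\varphi,\qquad\dot\omega=e^{\alpha t}\varphi\|x\|,\qquad1\leqslant\omega\leqslant e^{\alpha t}\|x\|\|\dot x\|. \tag{26}$$

The solution therefore neither blows up nor approaches $0$ in finite time, so it is global. We take $g(t)=\varphi(t)x(t)^\perp/\|x(t)\|$.

Suppose that $F(x(t))=\mathcal O(e^{-2\nu t})$. Since $\langle g,x\rangle=0$,

$$\|\dot x\|^2=\langle\nabla F(x),x\rangle+\tfrac12(\partial_t^2+\alpha\partial_t)\|x\|^2.$$

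Integrating against $\psi(t-k)$ and using (25), we find a point of $I_k$ where $W=\mathcal O(e^{-2\nu k})$. The first inequality in (26) extends this bound to $I_{k+1}$. So $\|\dot x(t)\|\leqslant K_1e^{-\nu t}$ for some $K_1$ and all $t$.

By (26), $\dot\omega\geqslant K_1^{-1}e^{\nu t}\varphi\,\omega$, whence

$$\omega(t)\geqslant\exp\big((\Phi(t)-1)/K_1\big).$$

On the other hand, either $\|x(t)\|\leqslant2e^{-\lambda t}$, or (25) gives $\|x(t)\|\leqslant2F(x(t))(1+\Phi(t))$. In both cases $\|x(t)\|=\mathcal O\big(e^{-2\nu t}(1+\Phi(t))\big)$. As $\alpha=3\nu$, (26) yields $\omega=\mathcal O(1+\Phi)$. The two bounds on $\omega$ are incompatible, because $\Phi\to+\infty$. □

### 5.4 Proof of Theorem 3

**Size of the source.** Let $f=\sum_{j\leqslant n_k}\sin(2\pi\omega_jt)$. Since $\omega_{j+1}\geqslant8\omega_j$, four signed frequencies sum to zero only if they form two opposite pairs. Hence $\int_{I_k}f^2=n_k/2$ and $\int_{I_k}f^4\leqslant3n_k^2/4$. As is classical for lacunary sums, Hölder's inequality gives

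$$\int_{I_k}|f|\geqslant\Big(\int_{I_k}f^2\Big)^{3/2}\Big(\int_{I_k}f^4\Big)^{-1/2}\geqslant\sqrt{n_k/6}.$$

**Convergence rate.** Fix a positive integer $T$ and let $m=1+m_T$. We shall prove that for every interval $I=[k,t_1]\subset I_k\subset[0,T]$,

$$\Big|\int_I\langle G,\dot X+\nu X\rangle\Big|\leqslant C2^{-k}m. \tag{27}$$

Summing over $k$ and using Lemma 1 then gives $m_T^2\leqslant C(M_0+1+m_T)$, which proves the theorem.

Let $e_1$ be the first basis vector. For $t\in I_k$, set

$$\Gamma(t)=\int_k^tG=2^{-k}\sum_{j\leqslant n_k}\frac{1-\cos(2\pi\omega_jt)}{2\pi\omega_j}\,e_1.$$

We have $\|\Gamma\|\leqslant C2^{-k}$, so integration by parts gives $|\int_I\langle G,X\rangle|\leqslant C2^{-k}m$. Moreover

$$\int_I\langle G,\dot X\rangle=2^{-k}\Big\langle e_1,\sum_{j\leqslant n_k}v_j\Big\rangle,\qquad\text{where }v_j=\int_I\sin(2\pi\omega_jt)\dot X(t)\,dt.$$

It remains to show that $\|\sum_jv_j\|\leqslant Cm$.

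**Step 1. A consequence of convexity.** The function $h$ is convex. Its tangent inequality at $x(t)$, evaluated at $x(s)$, reads

$$\langle\Pi(t),X(s)\rangle\leqslant e^{\nu(t-s)}H(s)+e^{\nu(s-t)}D(t).$$

Fix $s\in I$. The positive part of the left side has integral at most $Cm^2$ over $t\in I$. Integrating (5) gives $\|\int_I\Pi\|\leqslant Cm$, so the integral of the left side itself is at most $Cm^2$ in absolute value. Therefore

$$\int_I|\langle\Pi(t),X(s)\rangle|\,dt\leqslant Cm^2.$$

By (5), the derivative of $\dot X-\Gamma$ is $-\Pi-\beta\dot X-aX$. So the function $t\mapsto\langle\dot X(t)-\Gamma(t),X(s)\rangle$ has sup norm and total variation at most $Cm^2$ on $I$.

**Step 2. Almost orthogonality.** Integrating by parts, the integral of this function against $\sin(2\pi\omega_jt)$ is at most $Cm^2/\omega_j$ in absolute value. For every $i$, we also have

$$\Big|\int_I\sin(2\pi\omega_jt)\big(1-\cos(2\pi\omega_it)\big)dt\Big|\leqslant\frac C{\omega_j},$$

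because the integrand is a combination of at most three sines with frequencies at least $\omega_j/2$. Hence $\|\int_I\sin(2\pi\omega_jt)\Gamma(t)\,dt\|\leqslant C/\omega_j$, and

$$\forall s\in I,\quad|\langle v_j,X(s)\rangle|\leqslant\frac{Cm^2}{\omega_j}.$$

Another integration by parts gives

$$v_i=\sin(2\pi\omega_it_1)X(t_1)-2\pi\omega_i\int_I\cos(2\pi\omega_is)X(s)\,ds.$$

It follows that $|\langle v_j,v_i\rangle|\leqslant Cm^2\omega_i/\omega_j$.

**Step 3. Summation.** Bessel's inequality in $L^2(I_k)$, applied to $\mathbf 1_I\dot X$, gives $\sum_j\|v_j\|^2\leqslant m^2$. Thus

$$\Big\|\sum_{j\leqslant n_k}v_j\Big\|^2\leqslant m^2+Cm^2\sum_{i<j}\frac{\omega_i}{\omega_j}\leqslant Cm^2.$$

This proves (27) and the theorem. □
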